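\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}

\begin{document}

\title{A ramified Newton iteration for nonnegative $Z$-eigenpairs:\\
almost sure global and quadratic convergence\\ for every nonnegative tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known modified Newton iterations for nonnegative $Z$-eigenpairs of a nonnegative tensor converge quadratically when started near an eigenpair with nonsingular Jacobian. We give a positivity preserving iteration that needs neither condition. For every nonnegative tensor and every nonnegative starting vector, it converges Q-quadratically to a nonnegative eigenvector, with probability one over a single random choice. The limit may be singular or nonisolated and may have zero components. When started near any given nonnegative eigenvector, the iteration converges to a nearby one, and to the given one if that is isolated. Eventually each iteration needs one matrix factorization and a bounded number of solves with the factors. This number is at most $8$ if the limit is nonsingular; our general bound is exponential in the dimension. The results are asymptotic and assume exact arithmetic.
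\end{abstract}

\section{Introduction}\label{sec1}

Let $m,n\ge2$, and let $\R_+^{[m,n]}$ be the set of tensors $\A=(A_{i_1\ldots i_m})$, $1\le i_1,\ldots,i_m\le n$, with nonnegative entries. For $x\in\R^n$, the vector $\A x^{m-1}$ has the components
\[
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n A_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}.
\]
We write $e$ for the vector of ones.

\begin{definition}[\cite{Q05,CZ13}]
A pair $(x,\lambda)$ is a nonnegative $Z$-eigenpair of $\A\in\R_+^{[m,n]}$ if $x\ge0$ and
\begin{equation}\label{eig}
\lambda x-\A x^{m-1}=0,\qquad e^Tx-1=0 .
\end{equation}
\end{definition}

Such a pair always exists \cite{CPZ13}. We drop the prefix $Z$, and we call the pair, or its eigenvector, \emph{nonsingular} if the Jacobian of \eqref{eig} is nonsingular there.

Guo, Lin and Liu \cite{GLL19} introduced a modified Newton iteration (MNI) with positive iterates and proved its local quadratic convergence to any positive nonsingular eigenpair. They observed slow convergence at singular eigenpairs and at eigenvectors with zero components, and gave no theory for these cases or for distant starting vectors. Zero components were later handled by the projected iterations of Bi, Li, Liu and Xiao \cite{BLLX21} and of Guo, Lin and Liu \cite{GLL22}. The best result in this line that we know, \cite[Theorem~1]{GLL22}, gives local quadratic convergence to any nonnegative nonsingular eigenpair. On the global side, Kuo, Lin and Liu \cite{KLL18} showed that a generic homotopy path reaches a nonnegative eigenpair if all nonnegative eigenpairs are isolated.

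General Newton-type methods for singular equations also come with hypotheses. Deflation \cite{LVZ06} restores local quadratic convergence at an isolated complex zero. The endgame of Karapetyants, Kolmogorov and Zapata \cite{KKZ26}, which uses only first derivatives, is locally R-superlinear at an isolated zero of corank one. At nonisolated zeros, local quadratic convergence is known under a Lipschitz error bound \cite{YF01} or semiregularity \cite{Z21}. Example~\ref{ex2} contains tensors whose eigenvectors satisfy none of these conditions. Elimination methods \cite{R92} approximate solutions of arbitrary real polynomial systems to high accuracy, but they work with auxiliary objects of exponential size.

We propose a ramified Newton iteration (RNI), which factors only Jacobians of the original size. Our main result, Theorem~\ref{main}, applies to every $\A\in\R_+^{[m,n]}$ and every starting vector $x_0\ge0$, $e^Tx_0=1$, that is not already an eigenvector. The method picks one positive vector $v$ near $x_0$. If $v$ avoids a set of measure zero, then:
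\begin{itemize}
\item the iterates are positive and converge Q-quadratically to a nonnegative eigenvector;
\item the limit tends to $x_*$ as $x_0\to x_*$, for every nonnegative eigenvector $x_*$.
\end{itemize}
Thus the local theorem of \cite{GLL19} holds for the new method, almost surely, with no hypothesis on the eigenpair, and convergence is global as well. The price is extra work. A late iteration needs one factorization and at most $4c$ solves, where $c$ is a cycle number that need not be known. We have $c\le2$ at a nonsingular limit and $c\le(2m+1)^{n-1}$ in general. We do not bound the number of iterations before the quadratic phase begins.

Several ingredients are borrowed. The homotopy is the probability-one homotopy of Chow, Mallet-Paret and Yorke \cite{CMY78}, followed by standard Euler--Newton steps \cite{AG90}. Expanding a path in a root of its parameter, and finding the cycle number by trial, come from the power series endgame of Morgan, Sommese and Wampler \cite{MSW92}. Our fast step is closest to the high-order interior-point methods of Stoer, Wechs and Mizuno \cite{SWM98} for degenerate complementarity problems, and of Mohammad-Nezhad, Sampourmahani and Terlaky \cite{MST26} for semidefinite programs; see also \cite{BM23}. These obtain superlinear convergence from Taylor expansions of reparametrized weighted central paths. Our problem has no convexity or monotonicity, so paths can turn and several branches can coexist. The main new arguments are the proof of order two when neither the branch nor its cycle number is known (Theorem~\ref{global}), and the confinement of a homotopy path near an arbitrary eigenvector (Lemma~\ref{barrier}).

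Section~\ref{sec2} describes the homotopy near its end, and Section~\ref{sec3} defines RNI. Global quadratic convergence is proved in Section~\ref{sec4}, and the main theorem in Section~\ref{sec5}. Section~\ref{sec6} treats transition probability tensors and gives examples, including a positive tensor on which MNI, with its original default shift, fails for an open set of starting vectors. Section~\ref{sec7} concludes.

\section{Preliminaries}\label{sec2}

Norms are Euclidean. Put
\[
S=\{x\in\R^n:e^Tx=1\},\qquad E=\{u\in\R^n:e^Tu=0\},
\]
and let $\Delta$ and $\Delta^\circ$ be the sets of nonnegative and of positive vectors in $S$. The complexification of $S$ is $S_\C$. Null sets refer to Lebesgue measure on $S$. The derivative of a map $S\to E$ is a linear map $E\to E$, that is, a matrix of order $n-1$ in a fixed orthonormal basis of $E$.

For $x\in S$ define
\begin{equation}\label{res}
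\lambda(x)=e^T\A x^{m-1},\qquad r(x)=\lambda(x)x-\A x^{m-1}\in E .
\end{equation}
The nonnegative eigenpairs are the pairs $(x,\lambda(x))$ with $x\in\Delta$ and $r(x)=0$. At such a pair, $(u,\mu)$ lies in the kernel of the Jacobian of \eqref{eig} exactly when $u\in E$, $\mu=\lambda'(x)u$ and $r'(x)u=0$. Hence the pair is nonsingular if and only if $r'(x)$ is.

\begin{definition}
An \emph{inward field} is a polynomial map $F:S\to E$, not identically zero, such that $F_i(x)\le0$ whenever $x\in\Delta$ and $x_i=0$.
\end{definition}

Unless every vector in $\Delta$ is an eigenvector, $r$ is an inward field of degree at most $m$. A second inward field will appear in Section~\ref{sec5}. For an inward field $F$ and an \emph{anchor} $v\in\Delta^\circ$, put
\begin{equation}\label{hom}
H(x,t)=(1-t)F(x)+t(x-v),\qquad W(x,t)=x+\frac{1-t}{t}F(x).
\end{equation}
Then $H=t(W-v)$. Since $F$ is Lipschitz on $\Delta$ and $x\in\Delta$ is within $\sqrt2\,x_i$ of the face $x_i=0$, the component $F_i(x)$ is at most a constant times $x_i$. So there is $M>0$, depending only on $F$, such that
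\begin{equation}\label{pos}
x\in\Delta,\quad 0<t\le1,\quad W(x,t)=w\quad\Longrightarrow\quad x_i\ge tw_i/M\ \text{ for all } i .
\end{equation}

The next lemma is a form of Puiseux's theorem with parameters. What matters for us is analyticity in the anchor up to $t=0$.

\begin{lemma}\label{branches}
Let $F$ be an inward field of degree $d$. There is a null set $N_F$ such that the following hold for each $v\in\Delta^\circ\setminus N_F$. We have $F(v)\ne0$, and $DH$ is surjective at every zero of $H$ in $\Delta\times(0,1]$. Moreover, there are an open ball $B\subset S_\C$ centered at $v$, a number $\delta\in(0,1)$, and finitely many maps $X$, each with an integer $1\le c\le d^{\,n-1}$, with these properties.
\begin{enumerate}
\item[(a)] $X(s,w)$ is holomorphic and bounded for $|s|^c<\delta$ and $w\in B$. For $s\ne0$ we have $W(X(s,w),s^c)=w$, the matrix $H_x(X(s,w),s^c)$ is nonsingular, and the $c$ points $X(\omega s,w)$ with $\omega^c=1$ are distinct.
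\item[(b)] For real $w\in B$ and $0<t<\delta$, the points $X(t^{1/c},w)$ list without repetition the solutions $x\in\Delta$ of $W(x,t)=w$.
\item[(c)] $\xi=X(0,v)$ is a zero of $F$ in $\Delta$, and
\begin{equation}\label{split}
X(s,w)=X(0,w)+s^pY(s,w),
\end{equation}
where $1\le p\le c$, $Y$ is holomorphic, and $Y(0,v)\ne0$.
\end{enumerate}
\end{lemma}

We call $X$ a \emph{branch}, $c$ its \emph{cycle number}, $\xi$ its \emph{endpoint}, and $\alpha=p/c\in(0,1]$ its \emph{exponent}.

\begin{proof}
The zeros of $F$ form a null set. By Sard's theorem, so do the critical values of $W$ on $S\times(0,\infty)$. Putting both sets in $N_F$ gives the first two assertions.

The morphism $(x,t)\mapsto(W(x,t),t)$ of $S_\C\times(\C\setminus\{0\})$ has nonsingular derivative at $t=1$, so it is dominant. A dominant morphism between irreducible complex varieties of equal dimension is finite and unramified over a dense Zariski open set. Thus there is a nonzero polynomial $P(w,t)$ such that, over $\{tP\ne0\}$, the morphism is a finite covering with nonsingular derivative, and each $x_i$ satisfies a monic equation with coefficients in $\C[w,t,1/(tP)]$. By B\'ezout's theorem there are at most $d^{\,n-1}$ sheets. After dividing $P$ by a power of $t$, we may assume $P(\cdot,0)\not\equiv0$. Put the real zeros of $P(\cdot,0)$ in $N_F$.

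Take any other point of $\Delta^\circ$. Choose a ball $B$ about it and $\delta\in(0,1)$ such that $B\cap S\subset\Delta^\circ$ and $|P|$ is bounded away from zero on $B\times\{|t|<\delta\}$. The set $B\times\{0<|t|<\delta\}$ has fundamental group $\Z$. So a connected component of the covering over it, with $c$ sheets, is isomorphic to the covering $(w,s)\mapsto(w,s^c)$. On this component $x=X(s,w)$ is holomorphic for $s\neq0$ and has the properties listed in (a) for $s\ne0$. The monic equations show that $X$ has at most a pole along $s=0$.

Over the convex set $(B\cap S)\times(0,\delta)$ the covering is trivial. Each sheet has the form $X(t^{1/c},w)$, after $s$ is multiplied by a root of unity. The set of $(w,t)$ at which a given sheet lies in $\Delta$ is closed. It is also open, by \eqref{pos} and the real implicit function theorem. So a sheet lies in $\Delta$ everywhere or nowhere. We keep the sheets of the first kind, which gives (b). For these, $X(s,w)$ stays bounded as $s\downarrow0$ for real $w$. The coefficients of negative powers of $s$ therefore vanish for real $w$, and hence identically. Thus $X$ extends holomorphically to $s=0$, with $X(0,w)\in\Delta$ for real $w$.

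By \eqref{hom},
\[
F(X(s,w))=\frac{s^c}{1-s^c}\bigl(w-X(s,w)\bigr),
\]
so $F(X(0,w))=0$. If $F(w)\ne0$, then $X(0,w)\ne w$, and the right side vanishes at $s=0$ to order exactly $c$. Consequently $X(s,w)-X(0,w)$ vanishes to order at most $c$. This gives \eqref{split} with $1\le p\le c$ and $Y(0,\cdot)\not\equiv0$. The real zeros of $Y(0,\cdot)$ form a null set.

Finally, cover $\{w\in\Delta^\circ:P(w,0)\ne0\}$ by countably many such balls and add all these null sets to $N_F$. For $v\notin N_F$, take one of the balls containing $v$, pass to a smaller ball centered at $v$, and decrease $\delta$ to make each $X$ bounded.
\end{proof}

\begin{remark}\label{cond}
Differentiating $W(X(s,w),s^c)=w$ in $w$ gives $H_x^{-1}=X_w/t$. Hence $\|H_x^{-1}\|=O(1/t)$ along every branch, however singular its endpoint is.
\end{remark}

In Section~\ref{sec5} we use three standard facts \cite{BCR98,D98}: the analytic curve selection lemma, the existence of semialgebraic choice functions, and the convergent Puiseux expansion of a semialgebraic function of one variable. We also use the following case of Paw{\l}ucki's theorem.

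\begin{lemma}[\cite{P84}]\label{paw}
Let $f$ be a bounded semialgebraic function on $(0,a_0)\times(0,1)$. For each $\bar a$ in an open dense subset of $(0,a_0)$, one of the following holds for all $a$ near $\bar a$ and all small $\epsilon>0$: either $f(a,\epsilon)=0$, or
\[
f(a,\epsilon)=\epsilon^\beta\tilde f(a,\epsilon^{1/l}),
\]
where $\beta\ge0$ is rational, $l$ is a positive integer, $\tilde f$ is analytic near $(\bar a,0)$, and $\tilde f(\bar a,0)\ne0$.
\end{lemma}

In the second case, at $a=\bar a$ and as $\epsilon\downarrow0$,
\begin{equation}\label{logder}
\frac{\epsilon\,\partial_\epsilon f}{f}\to\beta,\qquad
\frac{\partial_af}{f}\to\frac{\partial_a\tilde f(\bar a,0)}{\tilde f(\bar a,0)} .
\end{equation}

\section{A ramified Newton iteration}\label{sec3}

The iteration acts on pairs $z=(x,t)$. Short steps follow the curve $H=0$ from $(v,1)$, through any turning points. Long steps replace $t$ by $t^2$.

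We begin with the short step. Let $L\ge1$ be a Lipschitz constant of $DH$ on $\Delta\times[0,2]$; one can be read off from the coefficients of $F$. Let $\sigma_{\min}(z)$ be the smallest of the $n-1$ singular values of $DH(z)$, and put
\begin{equation}\label{steplen}
h(z)=\tfrac1{12}\min\{\sigma_{\min}(z)/L,\ t/L,\ x_1,\ldots,x_n\}.
\end{equation}
Where $\sigma_{\min}(z)>0$, let $\nu(z)$ be the unit vector in $\ker DH(z)$ for which $\det\left[\begin{smallmatrix}DH(z)\\ \nu(z)^T\end{smallmatrix}\right]$ has a fixed sign. We choose the sign so that $t$ decreases along $\nu(v,1)$, which is possible because $H_x(v,1)=I$. With $\dagger$ denoting the pseudoinverse, the short step is
\begin{equation}\label{short}
z_+=z-DH(z)^\dagger H(z)+h(z)\nu(z).
\end{equation}

Long steps are taken within the set
\[
\U=\{(x,t):x\in\Delta^\circ,\ 0<t\le\tfrac12,\ \|H(x,t)\|\le t^2\}.
\]
Let $(x,t)\in\U$ with $H_x(x,t)$ nonsingular, and put $b=H(x,t)/(t^2(1-t))$, so that $\|b\|\le2$. The equations
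\begin{equation}\label{aux}
H(y(\tau),\tau)=\tau(\tau-t^2)b,\qquad y(t)=x
\end{equation}
define an analytic curve for $\tau$ near $t$. It passes through the current point, and its prescribed residual vanishes at the target $\tau=t^2$. Write $\tau=t(1+\eta)$ and $y=\sum_{l\ge0}u_l\eta^l$, with $u_0=x$. Then
\begin{equation}\label{solves}
H_x(x,t)\,u_l=-[\eta^l]\Bigl\{H\Bigl(\sum_{i<l}u_i\eta^i,\tau\Bigr)-\tau(\tau-t^2)b\Bigr\},\qquad l\ge1,
\end{equation}
where $[\eta^l]$ extracts the coefficient of $\eta^l$. All these systems have the same matrix.

For an integer $q\ge1$ and a function $f$ analytic at $t$, define
\begin{equation}\label{Tq}
\T_qf=\sum_{l=0}^{4q}(t^{1/q}-1)^l\,[\epsilon^l]\,f\bigl(t(1+\epsilon)^q\bigr).
\end{equation}
This is the Taylor polynomial of $f$ of degree $4q$ in the variable $\tau^{1/q}$, formed at $\tau=t$ and evaluated at $\tau=t^2$. The $q$th \emph{candidate} is $x^{(q)}=\T_qy\in S$.

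Substituting $\eta=(1+\epsilon)^q-1$ shows that $x^{(q)}$ is a combination of $u_0,\ldots,u_{4q}$ whose weights are fixed polynomials in $t^{1/q}$. So the candidates $x^{(1)},\ldots,x^{(q)}$ together need one factorization and $4q$ solves. The right sides in \eqref{solves} come from truncated power series arithmetic, at $O(q^2)$ times the cost of evaluating $F$.

Let $\theta\in(0,\frac12]$ be a parameter, and let $\bar x$ be the vector produced by the latest short step. We say that $q$ \emph{passes} if
\begin{equation}\label{test}
x^{(q)}>0,\qquad \|H(x^{(q)},t^2)\|\le t^4,\qquad \|x^{(q)}-\bar x\|\le\theta .
\end{equation}
The first two conditions say that $(x^{(q)},t^2)\in\U$. The third is needed only in Section~\ref{sec5}.

\begin{algorithm}[ht]
\caption{Ramified Newton iteration, RNI$(F,v,\theta)$}\label{alg1}
\begin{enumerate}
\item Set $z_0=(v,1)$.
\item \textbf{for} $j=1,2,\ldots$
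\item \quad Compute $z_j=(\bar x,\bar t)$ from $z_{j-1}$ by \eqref{short}, and set $(x,t)=z_j$.
\item \quad \textbf{while} $t\le\theta$, $H_x(x,t)$ is nonsingular, and some $q\in\{1,\ldots,j\}$ passes
\item \qquad Replace $(x,t)$ by $(x^{(q)},t^2)$, where $q$ is the least integer that passes.
\end{enumerate}
\end{algorithm}

The iterates $(x_k,t_k)$, $k\ge1$, are the successive values of $(x,t)$. One execution of the while loop is called a \emph{run}. If a run ends, its points are abandoned and the next short step starts from $z_j$. We study the infinite sequence and omit a stopping test.

\section{Global quadratic convergence of RNI}\label{sec4}

Throughout this section $F$ is an inward field and $v\in\Delta^\circ\setminus N_F$.

By Lemma~\ref{branches} and \eqref{pos}, the zeros of $H$ in $\Delta\times(0,1]$ form a one-dimensional manifold in $\Delta^\circ\times(0,1]$. Its only boundary point is $(v,1)$, which is also the only zero with $t=1$. The component of this point is therefore a half-open arc. Parametrize it by arclength as $\gamma(\ell)$, $0\le\ell<\ell_*\le\infty$; then $\gamma'=\nu(\gamma)$. For each $\epsilon>0$, the part of the arc with $t\ge\epsilon$ is compact. Hence $t\to0$ along $\gamma$ as $\ell\to\ell_*$.

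\begin{lemma}\label{track}
As long as Algorithm~\ref{alg1} takes short steps, they are well defined, and $z_j=(\bar x,\bar t)$ satisfies
\[
\bar x\in\Delta^\circ,\qquad \bar t>0,\qquad \|H(z_j)\|\le\bar t^{\,2},\qquad \operatorname{dist}(z_j,\gamma)\le\bar t/48 .
\]
If there are infinitely many short steps, then $\bar t\to0$.
\end{lemma}

\begin{proof}
We construct increasing numbers $\ell_j$, with $\ell_0=0$, such that
\begin{equation}\label{inv}
h(z_j)>0,\qquad \|z_j-\gamma(\ell_j)\|\le h(z_j)/4 .
\end{equation}
Assume this for $z=z_j$, and write $h=h(z)$, $\sigma=\sigma_{\min}(z)$, $\nu=\nu(z)$. The ball of radius $3h$ about $z$ lies in $\Delta^\circ\times(0,2)$. If $\|z'-z\|\le2h$, then $\|DH(z')-DH(z)\|\le\sigma/6$. So $\nu(z')$ is defined and $\|DH(z)\nu(z')\|\le\sigma/6$. The component of $\nu(z')$ orthogonal to $\nu$ thus has norm at most $1/6$, and continuity gives $\nu^T\nu(z')\ge5/6$.

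For $\ell_j\le\ell\le\ell_j+7h/4$, the point $\gamma(\ell)$ stays within $2h$ of $z$. In particular the arc does not end in this interval. The function $\nu^T(\gamma(\ell)-z)$ starts in $[-h/4,h/4]$ and has slope in $[5/6,1]$. It therefore equals $h$ at some $\ell_{j+1}$ with
\begin{equation}\label{prog}
3h/4\le\ell_{j+1}-\ell_j\le3h/2 .
\end{equation}
Put $\zeta=\gamma(\ell_{j+1})$. By \eqref{short}, $\zeta-z_+$ is orthogonal to $\nu$. Since $H(\zeta)=0$,
\[
\|DH(z)(\zeta-z_+)\|=\|H(z)+DH(z)(\zeta-z)\|\le2Lh^2 .
\]
Hence $\|\zeta-z_+\|\le2Lh^2/\sigma\le h/6$ and $\|z_+-z\|\le3h$. The function \eqref{steplen} is $\frac1{12}$-Lipschitz, so $h(z_+)\ge3h/4$. This proves \eqref{inv} for $j+1$. Also $H(z)+DH(z)(z_+-z)=0$, so with $z_+=(x_+,t_+)$,
\[
\|H(z_+)\|\le\tfrac92Lh^2\le8L\,h(z_+)^2\le t_+^2 .
\]
The other stated bounds follow from \eqref{inv} and \eqref{steplen}.

Suppose that there are infinitely many steps and $\ell_j\to\bar\ell<\ell_*$. Then $h(z_j)\to0$ by \eqref{prog}, and $z_j\to\gamma(\bar\ell)$ by \eqref{inv}. This contradicts $h(\gamma(\bar\ell))>0$. So $\ell_j\to\ell_*$, and $\bar t\to0$ follows from $\|z_j-\gamma(\ell_j)\|\le\bar t/48$.
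\end{proof}

We turn to the long steps. If $(x,t)\in\U$, then $w=W(x,t)$ satisfies $\|w-v\|\le t$. For small $t$, Lemma~\ref{branches} gives $x=X(t^{1/c},w)$ for exactly one branch, which we call the branch of $(x,t)$. Then $H_x(x,t)$ is nonsingular, and the solution of \eqref{aux} is
\begin{equation}\label{yX}
y(\tau)=X\bigl(\tau^{1/c},\,v+(\tau-t^2)b\bigr).
\end{equation}
The algorithm may accept some $q\ne c$ and move to another branch, so we need estimates for all candidates.

\begin{lemma}\label{long}
Fix $q\ge1$. There are $C,t_*>0$ with the following property. Let $(x,t)\in\U$ with $t\le t_*$, and let its branch have cycle number $c$, endpoint $\xi$ and exponent $\alpha$. Then:
\begin{enumerate}
\item[(a)] $C^{-1}t^\alpha\le\|x-\xi\|\le Ct^\alpha$ and $\|x^{(q)}-\xi\|\le Ct^\alpha$;
\item[(b)] if $q=c$, then $(x^{(q)},t^2)\in\U$;
\item[(c)] if $\alpha<1$, then $\|x^{(q)}-\xi\|\ge C^{-1}t^{2\alpha}$.
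\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many branches, so we may fix one. All estimates are for $t\to0$ and are uniform in $\|b\|\le2$. Let $D_t$ be the complex disc $|\tau-t|\le t/2$, on which \eqref{yX} is holomorphic. By Cauchy's estimates, the coefficient of $\eta^l$ in $f(t(1+\eta))$ has norm at most $2^l\sup_{D_t}\|f\|$. The weights in $\T_q$ are bounded, so
\begin{equation}\label{Tbound}
\|\T_qf\|\le C_q\sup_{D_t}\|f\|
\end{equation}
with $C_q$ independent of $t$. Note also that $\T_q$ is linear and fixes constants.

(a) By \eqref{split} and \eqref{yX},
\[
y(\tau)-\xi=\tau^\alpha\bigl(Y(0,v)+o(1)\bigr)+O(t)\qquad\text{on } D_t .
\]
With \eqref{Tbound} this gives both upper bounds. It also gives the lower bound if $\alpha<1$. For $\alpha=1$, use $F(x)=\frac t{1-t}(w-x)$, where $w-x\to v-\xi\ne0$. Since $F$ is Lipschitz on $\Delta$ and $F(\xi)=0$, the lower bound follows.

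(b) Put $s=t^{1/c}$ and $G(\sigma)=X(\sigma,v+(\sigma^c-t^2)b)$. For small $t$, the function $G$ is holomorphic and uniformly bounded on a fixed disc about $0$. Since $y(t(1+\epsilon)^c)=G(s(1+\epsilon))$ for small $\epsilon$, the candidate $x^{(c)}$ is the Taylor polynomial of $G$ of degree $4c$ at $s$, evaluated at $s^2$. Hence
\[
x^{(c)}=G(s^2)+O(s^{4c+1})=X(s^2,v)+o(t^4).
\]
The point $X(s^2,v)$ is a zero of $H(\cdot,t^2)$ in $\Delta$, and its $i$th component is at least $t^2v_i/M$ by \eqref{pos}. So for small $t$ we have $x^{(c)}>0$ and $\|H(x^{(c)},t^2)\|\le t^4$.

(c) By \eqref{Tq}, $\T_q\tau^\beta=t^\beta\sum_{l=0}^{4q}\binom{q\beta}{l}(t^{1/q}-1)^l$. For $0\le\beta\le2$ it follows that
\begin{equation}\label{powers}
\T_q\tau^\beta=
\begin{cases}
t^{2\beta}&\text{if } q\beta\in\Z,\\[2pt]
t^\beta\Bigl(\binom{q\beta-1}{4q}+o(1)\Bigr)&\text{if } q\beta\notin\Z .
\end{cases}
\end{equation}
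In the second case the binomial coefficient is nonzero.

Write $X(\tau^{1/c},v)=\xi+\sum_{\beta\ge\alpha}a_\beta\tau^\beta$, where $\beta\in\frac1c\Z$ and $a_\alpha\ne0$. Expanding the two terms of \eqref{split} separately, we get on $D_t$
\[
y(\tau)=\xi+(\tau-t^2)X_w(0,v)b+\sum_{\alpha\le\beta\le2\alpha}a_\beta\tau^\beta+O\bigl(t^2+t^{1+\alpha}+t^{2\alpha+1/c}\bigr).
\]
The remainder is $o(t^{2\alpha})$ because $\alpha<1$. Also $\T_q(\tau-t^2)=0$ by \eqref{powers}. So \eqref{Tbound} gives
\[
x^{(q)}-\xi=\sum_{\alpha\le\beta\le2\alpha}a_\beta\,\T_q\tau^\beta+o(t^{2\alpha}).
\]
If $q\beta\in\Z$ for every nonzero term, the right side is $t^{2\alpha}(a_\alpha+o(1))$. Otherwise let $\beta_0$ be the least $\beta$ in the sum with $a_\beta\ne0$ and $q\beta\notin\Z$. Then $\beta_0<2\alpha$: either $\beta_0=\alpha$, or $q\alpha$ is an integer and hence so is $2q\alpha$. By \eqref{powers}, the term $\beta_0$ has exact order $t^{\beta_0}$, and all the others are $o(t^{\beta_0})$. In both cases (c) follows.
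\end{proof}

For an endpoint $\xi$, let $c(\xi)$ be the largest cycle number of a branch ending at $\xi$.

\begin{theorem}\label{global}
Let $F$ be an inward field of degree $d$, let $v\in\Delta^\circ\setminus N_F$, and let $\theta\in(0,\frac12]$. Then RNI$(F,v,\theta)$ takes finitely many short steps, and its iterates $x_k\in\Delta^\circ$ converge to a zero $\xi\in\Delta$ of $F$. There is $C>0$ such that, for all large $k$,
\begin{equation}\label{quad}
C^{-1}\|x_k-\xi\|^2\le\|x_{k+1}-\xi\|\le C\|x_k-\xi\|^2,
\end{equation}
and iteration $k$ uses one factorization and at most $4c(\xi)\le4d^{\,n-1}$ solves. If $\xi$ is an isolated zero of $F$ in $S_\C$, then $c(\xi)$ is at most its multiplicity. In particular, $c(\xi)=1$ if $F'(\xi)$ is nonsingular.
\end{theorem}

\begin{proof}
Let $\bar c$ be the largest cycle number of any branch. Let $\rho$ be the minimum of $\theta$ and the distances between distinct endpoints.

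We first show that some run is infinite. Suppose not. Take $C$ and $t_*$ in Lemma~\ref{long} valid for all $q\le\bar c$. By Lemma~\ref{track}, there is $j\ge\bar c$ with
\[
z_j=(\bar x,\bar t)\in\U,\qquad \bar t\le\min(\theta,t_*),\qquad C\bar t^{\,1/\bar c}<\rho/2 .
\]
Let $\xi$ be the endpoint of the branch of $z_j$, so that $\|\bar x-\xi\|<\rho/2$. Suppose that the current point of the $j$th run lies in $\U$, has $t\le\bar t$, and has a branch ending at $\xi$, with cycle number $c$. By Lemma~\ref{long}(a), every $x^{(q)}$ with $q\le\bar c$ is at distance less than $\rho/2$ from $\xi$, and so within $\theta$ of $\bar x$. By Lemma~\ref{long}(b), $q=c$ passes. Thus some $q\le c$ is accepted. The new point lies in $\U$, and its vector is at distance less than $\rho/2$ from both $\xi$ and the endpoint of its own branch. These endpoints therefore coincide. By induction the run never ends, a contradiction.

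Now consider the infinite run, whichever one it is, and let $j$ be its index. Along it we have $(x_k,t_k)\in\U$ and $t_{k+1}=t_k^2$, and every accepted $q$ is at most $j$. So Lemma~\ref{long} applies with fixed constants for large $k$. Let $\xi_k$ and $\alpha_k$ be the endpoint and the exponent of the branch of $(x_k,t_k)$. By part (a), both $x_{k+1}-\xi_k$ and $x_{k+1}-\xi_{k+1}$ tend to zero. There are finitely many endpoints, so $\xi_k$ is eventually a constant $\xi$, and $x_k\to\xi$.

If $\alpha_k<1$ and $k$ is large, then parts (c) and (a) give
\[
C^{-1}t_k^{2\alpha_k}\le\|x_{k+1}-\xi\|\le Ct_k^{2\alpha_{k+1}} .
\]
There are finitely many exponents and $t_k\to0$, so this forces $\alpha_{k+1}\le\alpha_k$ for large $k$. If $\alpha_k=1$, the same inequality is automatic. Hence $\alpha_k$ is eventually a constant $\alpha$. Then $C^{-1}t_k^\alpha\le\|x_k-\xi\|\le Ct_k^\alpha$, and $t_{k+1}=t_k^2$ gives \eqref{quad} with a larger constant.

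For the cost, let $c\le c(\xi)$ be the cycle number at a late iterate. If $c>j$, the accepted $q$ is less than $c$. If $c\le j$, then $x^{(c)}$ meets the first two conditions of \eqref{test}, and it meets the third if $\|\xi-\bar x\|<\theta$. This proves the bound on the number of solves when $\|\xi-\bar x\|<\theta$.

It remains to treat the case $\|\xi-\bar x\|=\theta$. Then the third condition may reject $x^{(c)}$, and the argument above gives only $q\le j$. We exclude this case by fixing how \eqref{test} is applied in lines 4 and 5 of Algorithm~\ref{alg1}:
\begin{equation}\label{rule}
\begin{minipage}{0.84\textwidth}
Try $q=1,2,\ldots,j$ in order, and stop at the first $q$ that meets the first two conditions of \eqref{test}. Accept it if it meets the third. Otherwise end the run.
\end{minipage}
\end{equation}
This rule is part of the definition of RNI, and the cost assertion depends on it. The preceding paragraphs are unaffected, because in the first part of the proof every candidate with $q\le\bar c$ met the third condition. Under \eqref{rule}, Lemma~\ref{long}(b) shows that the search at a late iterate stops at some $q\le c$, in all cases.

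Finally, let $\xi$ be an isolated complex zero of multiplicity $\mu$. As $t\to0$, $H(\cdot,t)\to F$ uniformly near $\xi$, so $H(\cdot,t)$ has at most $\mu$ zeros in a small neighborhood of $\xi$. A branch ending at $\xi$ supplies the $c$ distinct zeros $X(\omega t^{1/c},v)$, $\omega^c=1$. Hence $c\le\mu$.
\end{proof}

Taking $F=r$ already gives quadratic convergence to a nonnegative eigenvector from almost every positive anchor, for every nonnegative tensor with $r\not\equiv0$.

\section{Local quadratic convergence at an arbitrary eigenpair}\label{sec5}

The homotopy path of $r$ can leave a neighborhood of an eigenvector, however close to it the anchor is. For $n=2$ this happens at any positive eigenvector with $r'<0$. To reach every eigenvector we use a second field. Assume $r\not\equiv0$, and put
\[
\phi(x)=\tfrac12\|r(x)\|^2,\qquad g(x)=\bigl(\operatorname{diag}(x)-xx^T\bigr)\nabla\phi(x).
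\]
Thus $g$ is the Shahshahani gradient of $\phi$, familiar from replicator dynamics \cite{HS98}. It maps $S$ to $E$, has degree at most $2m+1$, and satisfies $g_i=0$ when $x_i=0$. Moreover,
\begin{equation}\label{dphi}
\phi'(x)u=\sum_{i=1}^n g_i(x)\frac{u_i}{x_i},\qquad x\in\Delta^\circ,\ u\in E .
\end{equation}
Since $\phi$ has a zero in $\Delta$ and is not identically zero, $g\not\equiv0$. So $g$ is an inward field. It can have zeros that are not eigenvectors; the next lemma provides a test for them.

\begin{lemma}\label{loj}
Let $x_*$ be a nonnegative eigenvector. Then $\phi(x)^2\le\|g(x)\|$ for all $x\in\Delta^\circ$ near $x_*$.
\end{lemma}

\begin{proof}
Otherwise, curve selection gives an analytic curve $x(s)$ with $x(0)=x_*$ such that $x(s)\in\Delta^\circ$ and $\|g(x(s))\|<\phi(x(s))^2$ for small $s>0$. The analytic function $\psi(s)=\phi(x(s))$ vanishes at $0$ and is positive for small $s>0$, so $\psi\le2s\psi'$ there. Each $sx_i'/x_i$ is bounded. By \eqref{dphi}, $\psi\le C\|g(x(s))\|<C\psi^2$, which is impossible as $s\to0$.
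\end{proof}

We next find small spheres about $x_*$ that the homotopy path of $g$ cannot cross. The statement resembles Milnor's lemma that the gradients of two nonnegative polynomials cannot point in opposite directions near a common zero \cite[Section~3]{M68}. Here it must hold uniformly for anchors near $x_*$, although the sphere may meet both the zero set of $\phi$ and the boundary of $\Delta$.

\begin{lemma}\label{barrier}
Let $x_*$ be a nonnegative eigenvector. There are arbitrarily small $a>0$ for which some $\epsilon>0$ has the following property: there are no $x,v\in\Delta^\circ$ and $\mu>0$ with
\begin{equation}\label{cross}
\|x-x_*\|=a,\qquad \|v-x_*\|<\epsilon,\qquad g(x)=\mu(v-x).
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. Then for some $a_0>0$ the system \eqref{cross} is solvable for all $(a,\epsilon)\in(0,a_0)\times(0,1)$. Choose $x$, $v$ and $\mu$ as semialgebraic functions of $(a,\epsilon)$, and put $\psi=\phi\circ x$. The limit $\hat x(a)=\lim_{\epsilon\downarrow0}x(a,\epsilon)\in\Delta$ exists, is semialgebraic, and satisfies $\|\hat x(a)-x_*\|=a$.

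Let $I=\{i:(x_*)_i>0\}$ and
\[
K(x)=\sum_{i\in I}(x_*)_i\log\frac{(x_*)_i}{x_i}.
\]
This function is analytic near $x_*$ and vanishes at $x_*$. By Gibbs' inequality it is positive at all other nearby points of $\Delta$. Hence $\kappa(a)=K(\hat x(a))>0$ and $f(a)=\phi(\hat x(a))\ge0$ are convergent Puiseux series without constant term. For all small $a>0$ it follows that
\begin{equation}\label{mono}
\kappa'(a)>0,\qquad f'(a)\ge0,\qquad \hat x_i(a)>0\quad(i\in I).
\end{equation}
Fix such a value $\bar a$ at which Lemma~\ref{paw} applies to $x_1,\ldots,x_n$ and $\psi$. All limits below are taken at $a=\bar a$ as $\epsilon\downarrow0$.

Let $\partial$ stand for $\partial_a$ or $\epsilon\,\partial_\epsilon$. From \eqref{dphi}, \eqref{cross} and $\sum_i\partial x_i=0$ we get
\[
\frac{\partial\psi}{\mu}=\sum_{i=1}^n(v_i-x_i)\frac{\partial x_i}{x_i}=\sum_{i=1}^nv_i\frac{\partial x_i}{x_i}.
\]
By \eqref{logder}, each $\partial x_i/x_i$ is bounded. Since $v\to x_*$, the terms with $i\notin I$ tend to zero. For $i\in I$, the exponent of $x_i$ in Lemma~\ref{paw} is zero, so $\epsilon\,\partial_\epsilon x_i/x_i\to0$ and $\partial_ax_i/x_i\to\hat x_i'/\hat x_i$. Therefore
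\begin{equation}\label{limits}
\frac{\partial_a\psi}{\mu}\to-\kappa'(\bar a)<0,\qquad \frac{\epsilon\,\partial_\epsilon\psi}{\mu}\to0 .
\end{equation}
In particular $\psi$ does not vanish identically near $(\bar a,0)$, so $\psi=\epsilon^\beta\tilde\psi(a,\epsilon^{1/l})$ as in Lemma~\ref{paw}.

If $\beta>0$, then \eqref{logder} shows that $\partial_a\psi/(\epsilon\,\partial_\epsilon\psi)$ is bounded, which contradicts \eqref{limits}. If $\beta=0$, then $f(\bar a)>0$, so the Puiseux series $f$ is not zero. In that case $f'>0$ for all small $a$, and we may assume that $\bar a$ was chosen in this range. Then $\partial_a\psi\to f'(\bar a)>0$, which contradicts \eqref{limits} because $\mu>0$.
\end{proof}

Algorithm~\ref{alg2} combines the two fields. It changes from $g$ to $r$ at most once, and its iterates are numbered consecutively. As before, RNI includes the rule \eqref{rule}.

\begin{algorithm}[ht]
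\caption{RNI for a nonnegative eigenpair}\label{alg2}
\begin{enumerate}
\item Given $x_0\in\Delta$ with $r(x_0)\ne0$, set $\theta=\min\{\frac12,\|r(x_0)\|\}$.
\item Choose $v\in\Delta^\circ$ with $\|v-x_0\|\le\theta$, for instance uniformly at random.
\item Generate iterates by RNI$(g,v,\theta)$.
\item If an iterate in line 3 has $t_k\le\theta$ and $\phi(x_k)^2>\|g(x_k)\|$, generate all later iterates by RNI$(r,v,\theta)$, started afresh.
\end{enumerate}
\end{algorithm}

We can now prove the main result.

\begin{theorem}\label{main}
For every $\A\in\R_+^{[m,n]}$ there is a null set $N\subset\Delta^\circ$, depending only on $\A$, such that the following hold whenever Algorithm~\ref{alg2} uses an anchor $v\notin N$.
\begin{enumerate}
\item[(i)] The iterates $x_k$, $k\ge1$, are positive and converge to a nonnegative eigenvector $\xi$. There is $C>0$ such that, for all large $k$,
\[
\|x_{k+1}-\xi\|\le C\|x_k-\xi\|^2,\qquad |\lambda(x_k)-\lambda(\xi)|\le C\|x_k-\xi\| .
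\]
\item[(ii)] Let $x_*$ be any nonnegative eigenvector and let $\varepsilon>0$. There is $\delta>0$, depending only on $\A$, $x_*$ and $\varepsilon$, such that $\|x_0-x_*\|<\delta$ implies $\|\xi-x_*\|<\varepsilon$. In particular, if $x_*$ is isolated among the nonnegative eigenvectors, then $\xi=x_*$ for all $x_0$ near $x_*$.
\item[(iii)] Every sufficiently late iteration uses one factorization of a matrix of order $n-1$ and at most $4c(\xi)$ solves, where $c(\xi)\le(2m+1)^{n-1}$ refers to the field finally used. If $\xi$ is nonsingular, then $c(\xi)\le2$. If it is also positive, then $c(\xi)=1$.
\end{enumerate}
These conclusions hold with probability one for every admissible $x_0$ if $v$ is drawn uniformly, and for almost every admissible $x_0$ if $v=x_0$.
\end{theorem}

\begin{proof}
If $r\equiv0$, there is no admissible $x_0$. Otherwise take $N=N_r\cup N_g$.

(i) If line 4 takes effect, apply Theorem~\ref{global} to $r$. If not, apply it to $g$: the iterates converge quadratically to some $\xi\in\Delta$ with $g(\xi)=0$, and $t_k\to0$. Since line 4 never takes effect, $\phi(x_k)^2\le\|g(x_k)\|$ for large $k$. Hence $\phi(\xi)=0$, and $\xi$ is an eigenvector. The second inequality holds because $\lambda(\cdot)$ is a polynomial.

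(ii) Let the inequality of Lemma~\ref{loj} hold within distance $\rho$ of $x_*$. Take $a<\frac13\min(\varepsilon,\rho)$ and a corresponding $\epsilon$ from Lemma~\ref{barrier}. As $x_0\to x_*$ we have $\theta\to0$ and $v\to x_*$. So we can choose $\delta$ such that $\|x_0-x_*\|<\delta$ implies $\theta\le a$ and $\|v-x_*\|<\min(a,\epsilon)$.

The arc $\gamma$ for the field $g$ starts at $(v,1)$. At all its other points, $g(x)=\frac t{1-t}(v-x)$ with $0<t<1$. By Lemma~\ref{barrier}, it stays in the region $\|x-x_*\|<a$. By Lemma~\ref{track}, a short step with $\bar t\le\theta$ ends within $\theta$ of $\gamma$. A run can start only at such a point, and its vectors stay within $\theta$ of $\bar x$ by \eqref{test}. So every iterate with $t_k\le\theta$ satisfies $\|x_k-x_*\|\le3a$. Consequently line 4 never takes effect, and $\|\xi-x_*\|\le3a<\varepsilon$.

(iii) By Theorem~\ref{global}, it remains to consider the field $g$ when $r'(\xi)$ is nonsingular. The Hessian of $\phi$ on $S$ at $\xi$ is then the positive definite matrix $r'(\xi)^Tr'(\xi)$. If $\xi>0$, differentiating \eqref{dphi} gives
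\[
\|r'(\xi)u\|^2=\sum_i(g'(\xi)u)_i\,u_i/\xi_i,\qquad u\in E .
\]
So $g'(\xi)$ is nonsingular and $c(\xi)=1$.

For a general $\xi\in\Delta$, put $\sigma=\sqrt{t/(1-t)}$. By \eqref{dphi}, the zeros of $H(\cdot,t)$ in $\Delta^\circ$ are the critical points of $\phi(x)-\sigma^2\sum_iv_i\log x_i$. This function is strictly convex on the part of $\Delta^\circ$ in a fixed ball about $\xi$, so there is at most one such zero in the ball. Substitute $x=\xi+\sigma u$, divide by $\sigma^2$, and drop a constant. The function becomes
\[
\Psi(u,\sigma)=\sigma^{-2}\phi(\xi+\sigma u)-\sum_{\xi_i>0}v_i\log(\xi_i+\sigma u_i)-\sum_{\xi_i=0}v_i\log u_i ,
\]
which extends analytically to $\sigma=0$. Up to a constant,
\[
\Psi(u,0)=\tfrac12\|r'(\xi)u\|^2-\sum_{\xi_i=0}v_i\log u_i .
\]
On the cone $\{u\in E:u_i>0\text{ whenever }\xi_i=0\}$, this has a positive definite Hessian and tends to $+\infty$ at the boundary and at infinity. It therefore has a nondegenerate minimizer, which the implicit function theorem continues to an analytic family $u(\sigma)$ of critical points.

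A branch ending at $\xi$ thus satisfies $X(t^{1/c},v)=\xi+\sigma u(\sigma)$ for small $t$, and this is a power series in $t^{1/2}$. So $X(s,v)$ contains only powers $s^l$ with $c\mid2l$. It follows that $X(\omega^2s,v)=X(s,v)$ whenever $\omega^c=1$. Lemma~\ref{branches}(a) now gives $c\le2$.
\end{proof}

\section{Application to transition probability tensors, and examples}\label{sec6}

Let $\A$ be a transition probability tensor, so that $\sum_iA_{ii_2\ldots i_m}=1$ for all $i_2,\ldots,i_m$. Then $\lambda(x)=1$ on $S$, and for $F=r$,
\[
H(x,t)=x-(1-t)\A x^{m-1}-tv .
\]
This is the multilinear PageRank equation \cite{GLY15} with damping factor $1-t$. Continuation in that factor was studied by Bucci and Poloni \cite{BP22}. Conversely, a multilinear PageRank problem with tensor $\mathcal P$, damping factor $\beta\in[0,1]$ and teleportation vector $u\in\Delta$ is the eigenproblem for the tensor with entries $\beta P_{ii_2\ldots i_m}+(1-\beta)u_i$. So Theorem~\ref{main} applies to every such problem, with no restriction on $\beta$ and no uniqueness assumption.

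The following examples are exact calculations; we report no numerical experiments.

\begin{example}\label{ex1}
For the transition probability tensor in \cite[Example~1.7]{CZ13}, and $x=(a,1-a)^T$, we have
\[
r_1(x)=(a-0.6)^2(a-0.2).
\]
Linear convergence of MNI to the singular eigenvector $(0.6,0.4)^T$ was observed in \cite{GLL19}. Here $\phi=r_1^2$, and $g_1=a(1-a)\,d\phi/da$ has a triple zero at $a=0.6$. Started near this eigenvector, Algorithm~\ref{alg2} almost surely converges to it quadratically, eventually with at most $12$ solves per iteration.
\end{example}

\begin{example}\label{ex2}
Let $m\ge3$ and $1\le l\le n-1$. For each $(i_2,\ldots,i_m)$, set $A_{ni_2\ldots i_m}=1$ if $i_2=\cdots=i_m\le l$, and set $A_{i_2i_2\ldots i_m}=1$ otherwise. Let all other entries be zero. For this transition probability tensor,
\[
r_i(x)=x_i^{m-1}\quad(i\le l),\qquad r_i(x)=0\quad(l<i<n).
\]
The nonnegative eigenvectors form the face $x_1=\cdots=x_l=0$, and $r'=0$ on this face. So none of them is nonsingular or semiregular, and no Lipschitz error bound holds.

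For $F=r$, the path is given by $(1-t)x_i^{m-1}=t(v_i-x_i)$ for $i\le l$, and by $x_i=v_i$ for $l<i<n$. It is a power series in $t^{1/(m-1)}$ with nonzero linear term, so $c=m-1$. Thus RNI$(r,v,\theta)$ eventually uses at most $4(m-1)$ solves per iteration, for almost every $v$ and any $n$.

If $l=n-1$, the eigenvector is unique and has multiplicity $(m-1)^{n-1}$, so the cycle number can be far smaller than the multiplicity. If $l<n-1$, no eigenvector is isolated. In that case $H_x$ has the eigenvalue $t$, so the bound in Remark~\ref{cond} is attained.
\end{example}

The last example shows that MNI itself is not globally convergent with the shift $\lambda_k=\max_i(\A x_k^{m-1})_i/(x_k)_i$, which is the default in the arXiv version of \cite{GLL19}.

\begin{example}\label{ex3}
Let $\A\in\R_+^{[3,2]}$ have $A_{111}=A_{222}=10$ and all other entries equal to $1$. Let $J(x)=2ee^T+18\operatorname{diag}(x)$ be the Jacobian of $\A x^2$ at $x\in\Delta$. MNI solves $(\lambda_kI-J(x_k))\hat w=x_k$. If the two entries of $\hat w$ have opposite signs, it obtains $w$ by replacing the one of smaller modulus by zero. It then sets $x_{k+1}=\frac12(x_k+w/e^Tw)$.

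At $x=(\frac13,\frac23)^T$ we have
\[
\A x^2=\begin{bmatrix}2\\5\end{bmatrix},\qquad \lambda=\frac{15}2,\qquad
J(x)=\begin{bmatrix}8&2\\2&14\end{bmatrix},\qquad \hat w=\frac19\begin{bmatrix}10\\-4\end{bmatrix}.
\]
By continuity, the first component $a$ of the iterate is mapped to $(a+1)/2$ for all $a$ near $\frac13$. By symmetry it is mapped to $a/2$ for all $a$ near $\frac23$. So $\{\frac13,\frac23\}$ is an attracting cycle, and MNI fails to converge for an open set of starting vectors.
\end{example}

\section{Conclusion}\label{sec7}

For every nonnegative tensor, and for all anchors outside a null set, the ramified Newton iteration has positive iterates and converges Q-quadratically to a nonnegative eigenvector. If it starts near a given nonnegative eigenvector, its limit is near that eigenvector. Singularity, zero components and nonisolatedness affect the number of solves per factorization, but not the order of convergence.

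We have not bounded the length of the initial phase, and the step length \eqref{steplen} was chosen for ease of proof. Rounding errors have not been analyzed; the test \eqref{test} is likely to need extended precision when the cycle number is large. We do not know whether order two can be kept for all nonnegative tensors with work per iteration polynomial in the size of the tensor.

\begin{thebibliography}{99}

\bibitem{AG90} E. L. Allgower and K. Georg, \emph{Numerical Continuation Methods: An Introduction}, Springer, 1990.

\bibitem{BM23} S. Basu and A. Mohammad-Nezhad, \emph{On the complexity of analyticity in semi-definite optimization}, arXiv:2301.06257.

\bibitem{BLLX21} P. Bi, W. Li, D. Liu, and M. Xiao, \emph{The projected Newton iteration approach for computing the nonnegative Z-eigenpairs of nonnegative tensors}, CSIAM Trans. Appl. Math., 2 (2021), pp.~376--394.

\bibitem{BCR98} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

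\bibitem{BP22} A. Bucci and F. Poloni, \emph{A continuation method for computing the multilinear PageRank}, Numer. Linear Algebra Appl., 29 (2022).

\bibitem{CPZ13} K. C. Chang, K. J. Pearson, and T. Zhang, \emph{Some variational principles for Z-eigenvalues of nonnegative tensors}, Linear Algebra Appl., 438 (2013), pp.~4166--4182.

\bibitem{CZ13} K. C. Chang and T. Zhang, \emph{On the uniqueness and non-uniqueness of the positive Z-eigenvector for transition probability tensors}, J. Math. Anal. Appl., 408 (2013), pp.~525--540.

\bibitem{CMY78} S.-N. Chow, J. Mallet-Paret, and J. A. Yorke, \emph{Finding zeroes of maps: homotopy methods that are constructive with probability one}, Math. Comp., 32 (1978), pp.~887--899.

\bibitem{D98} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{GLY15} D. F. Gleich, L.-H. Lim, and Y. Yu, \emph{Multilinear PageRank}, SIAM J. Matrix Anal. Appl., 36 (2015), pp.~1507--1541.

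\bibitem{GLL19} C.-H. Guo, W.-W. Lin, and C.-S. Liu, \emph{A modified Newton iteration for finding nonnegative Z-eigenpairs of a nonnegative tensor}, Numer. Algorithms, 80 (2019), pp.~595--616; arXiv:1705.07487.

\bibitem{GLL22} C.-H. Guo, W.-W. Lin, and C.-S. Liu, \emph{A new modified Newton iteration for computing nonnegative Z-eigenpairs of nonnegative tensors}, arXiv:2207.07772.

\bibitem{HS98} J. Hofbauer and K. Sigmund, \emph{Evolutionary Games and Population Dynamics}, Cambridge University Press, 1998.

\bibitem{KKZ26} M. Karapetyants, V. Kolmogorov, and J. Zapata, \emph{A superlinear arclength endgame for corank-one singular polynomial systems}, arXiv:2607.06329.

\bibitem{KLL18} Y.-C. Kuo, W.-W. Lin, and C.-S. Liu, \emph{Continuation methods for computing Z-/H-eigenpairs of nonnegative tensors}, arXiv:1702.05841.

\bibitem{LVZ06} A. Leykin, J. Verschelde, and A. Zhao, \emph{Newton's method with deflation for isolated singularities of polynomial systems}, Theoret. Comput. Sci., 359 (2006), pp.~111--122.

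\bibitem{M68} J. Milnor, \emph{Singular Points of Complex Hypersurfaces}, Princeton University Press, 1968.

\bibitem{MST26} A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, \emph{Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization}, arXiv:2611.07080.

\bibitem{MSW92} A. P. Morgan, A. J. Sommese, and C. W. Wampler, \emph{A power series method for computing singular solutions to nonlinear analytic systems}, Numer. Math., 63 (1992), pp.~391--409.

\bibitem{P84} W. Paw{\l}ucki, \emph{Le th\'eor\`eme de Puiseux pour une application sous-analytique}, Bull. Polish Acad. Sci. Math., 32 (1984), pp.~555--560.

\bibitem{Q05} L. Qi, \emph{Eigenvalues of a real supersymmetric tensor}, J. Symbolic Comput., 40 (2005), pp.~1302--1324.

\bibitem{R92} J. Renegar, \emph{On the computational complexity of approximating solutions for real algebraic formulae}, SIAM J. Comput., 21 (1992), pp.~1008--1025.

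\bibitem{SWM98} J. Stoer, M. Wechs, and S. Mizuno, \emph{High order infeasible-interior-point methods for solving sufficient linear complementarity problems}, Math. Oper. Res., 23 (1998), pp.~832--862.

\bibitem{YF01} N. Yamashita and M. Fukushima, \emph{On the rate of convergence of the Levenberg--Marquardt method}, Computing Suppl., 15 (2001), pp.~239--249.

\bibitem{Z21} Z. Zeng, \emph{A Newton's iteration converges quadratically to nonisolated solutions too}, arXiv:2101.09180.

\end{thebibliography}

\end{document}
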